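# How Much Pessimism Does a Fixed-Feature Critic Need? Sharp High-Dimensional Limits for Imagination-Limited Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning must keep the values of out-of-distribution (OOD) actions from rising above those that the data support. Value regularization does this by pushing OOD values down. Imagination-Limited Q-learning (ILQ) instead keeps their model-based values and clips them at the maximum behavior value. Its analysis is tabular. We determine how well its goal can be met by a critic built from $N$ arbitrary features fixed before the instance is seen, when the model is exact and the action-values are linear in a $d$-dimensional action.

Allow the critic to lie an extra amount $B$ below the ILQ values outside the support. For weights in a normalized Euclidean ball and $(\ln N)^6\le d=N^{o(1)}$, the best worst-case uniform error at $B=0$ is asymptotic to $0.220\ldots/\ln N$. Whenever $B\ln N\to\infty$, it is asymptotic to
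$$\frac{0.541\ldots}{L(\ln N-L)},\qquad L=\min\{\ln(B\ln N),\ \tfrac12\ln N\}.$$
Thus bounded pessimism gains only a factor of order $\ln\ln N$, while pessimism of depth $\sqrt N$ gives the best possible rate, $1/\ln^2N$. For the larger class of all 1-Lipschitz linear action-values, polynomially many features leave a constant error, which we identify at $B=0$ and $B=\infty$.

## 1 Introduction

Offline reinforcement learning (RL) computes a policy from a fixed dataset. The learner cannot try an action that the data omit, so an overestimate of its value is never corrected and a greedy actor is drawn to it.

There are two standard remedies. 1) Policy constraint: the actor may choose only actions close to the data [Fujimoto et al., 2019]. 2) Value regularization: the actor is free, and the critic is trained to make OOD actions unattractive [Kumar et al., 2020; Lyu et al., 2022]. Liu et al. [2025] object that the second remedy biases OOD values. Their method, ILQ, gives each OOD action its model-based value, clipped at the best supported value. They prove tabular error bounds of the same order inside and outside the support, and leave function approximation to future work.

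In a table, the value assigned to one action places no restriction on another. With function approximation it does. The ILQ values have a corner where the clipping begins, and a critic that must follow both sides of the corner has less freedom than one that may fall steeply beyond it. This suggests two questions. *How accurately can a critic of given size realize the ILQ values? How much accuracy is gained by the pessimism that ILQ removes?*

We answer both, including the leading constants, for fixed-feature critics and linear action-values in high dimension. Theorem 3 gives the trade-off between the number of features, the error and the depth of pessimism, for Euclidean-bounded weights and $(\ln N)^6\le d=N^{o(1)}$. Theorem 4 treats all linear action-values that are 1-Lipschitz in the maximum norm, the norm used by Liu et al. There, for fixed $k$ and either no pessimism or unlimited pessimism, no choice of $d^{k+0.99}$ features does asymptotically better than polynomials of degree $k$.

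The lower bounds concern representation, so more data or a different loss cannot evade them. They require no bound on the features, the weights or the depth of the critic outside the support. They therefore apply to every fixed-feature value regularizer that keeps its greedy action in the support. They do not apply to learned features.

## 2 Background

Consider a Markov decision process (MDP) with finitely many states, actions $\mathcal A=[-1,1]^d$, rewards bounded by $r_{\max}$, transition kernel $P$ and discount $\gamma<1$. The behavior policy $\beta$ has a nonempty compact support $\Omega_s$ at each state $s$. The support-constrained optimal values are the bounded solution of
$$Q_{\beta^*}(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V_{\beta^*}(s'),\qquad V_{\beta^*}(s)=\sup_{a\in\Omega_s}Q_{\beta^*}(s,a).$$

### 2.1 Imagination-Limited Q-learning

The Imagination-Limited Bellman (ILB) operator applies the usual optimality backup when $a\in\Omega_s$. Otherwise it returns $\min\{y_{\rm img},y_{\rm lmt}\}+\delta$. Here $y_{\rm img}$ is the optimality backup in a learned model, $y_{\rm lmt}=\sup_{a'\in\Omega_s}Q(s,a')$, and $\delta$ is an offset.

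We grant the method an exact model and exact supports, let the backup maximize over all actions, and take $\delta=0$, the value favored by its theory.

**Proposition 1.** *In this setting the unique bounded fixed point of the ILB operator is*
$$Q_{\rm ILB}(s,a)=\min\{Q_{\beta^*}(s,a),\,V_{\beta^*}(s)\}.$$

A tabular critic is therefore exact on the support, and all error below comes from function approximation.

## 3 Related Work

### 3.1 Offline RL with Function Approximation

Wang et al. [2021] and Foster et al. [2022] show that offline RL can be statistically hard even when the true values are representable. Our obstruction persists with unlimited data, because it comes from asking the critic to enforce the ceiling. That ceiling was used as an OOD target in MCQ [Lyu et al., 2022], whose analysis, like that of ILQ, is tabular.

### 3.2 Approximation with Fixed Features

On our instances the ILQ value is a single ReLU unit plus a constant. Fixed features are known to approximate such units poorly [Yehudai and Shamir, 2019; Kamath et al., 2020; Wu and Long, 2022], and Goel et al. [2017] give kernel approximations of norm $2^{O(1/\varepsilon)}$. Exponential lower bounds for uniform two-sided approximation follow from the approximate-rank methods of Razborov [2003], Klivans and Sherstov [2010] and Sherstov [2011]. The order of our bound at $B=0$ is thus expected, and our contribution there is the constant.

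Closest to our main result are two works on polynomials. Kanade and Thaler [2014] show that one-sided error lowers the degree needed for majority quadratically, up to logarithms. Adcock and Shadrin [2023] prove Markov-type inequalities, with a logarithmic dependence on the outer bound, for polynomials that may be large outside an interval.

To our knowledge, the sharp trade-off in $B$ is new, as is the matching lower bound for arbitrary feature spaces when the approximation is unbounded on one side. Rank arguments of the kind above need to control the size of the matrix entries, and unlimited pessimism removes that control.

## 4 Imagination-Limited Critics with Fixed Features

Subsection 4.1 defines the approximation problem, and Subsection 4.2 states the results. All proofs are in the Appendix.

### 4.1 Limited Critics

An *instance* consists of a linear function $q(a)=\langle w,a\rangle$ and a nonempty compact set $\Omega\subseteq\mathcal A$. Its *ceiling* is $c=\max_\Omega q$. We use two classes of weights,
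$$\mathcal W_1=\{w:\|w\|_1\le1\},\qquad \mathcal W_2=\{w:\|w\|_2\le d^{-1/2}\}\subseteq\mathcal W_1 .$$
The first gives all linear functions that are 1-Lipschitz for $\|\cdot\|_\infty$. The second is the usual Euclidean normalization, since $\mathcal A$ has radius $\sqrt d$.

Every instance arises in a three-state MDP. States $s_\pm$ are absorbing, have full support and pay $\pm r_{\max}$. At $s_0$ the support is $\Omega$, and action $a$ pays $r_{\max}q(a)$ and leads to $s_\pm$ with probability $(1\pm q(a))/2$. The rewards are bounded and Lipschitz, as Liu et al. assume, and
$$Q_{\beta^*}(s_0,a)=\frac{r_{\max}}{1-\gamma}\,q(a),\qquad Q_{\rm ILB}(s_0,a)=\frac{r_{\max}}{1-\gamma}\,\min\{q(a),c\}.$$
From now on, values and errors are measured in units of $r_{\max}/(1-\gamma)$.

**Definition 1.** For $B\in[0,\infty]$, a critic $f:\mathcal A\to\mathbb R$ is *$(\varepsilon,B)$-limited* for an instance if
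$$-\varepsilon-B\,\mathbf 1\{a\notin\Omega\}\ \le\ f(a)-\min\{q(a),c\}\ \le\ \varepsilon\qquad\text{for all }a\in\mathcal A,$$
with $\infty\cdot0=0$. Let $E_j(N,d,B)$ be the infimum of the $\varepsilon$ for which some linear space of functions, of dimension at most $N$, contains an $(\varepsilon,B)$-limited critic for every instance with $w\in\mathcal W_j$.

The number $\varepsilon$ bounds both the in-distribution action-value gap and the overshoot above the ceiling. The number $B$ is the permitted depth of pessimism. Taking $B=0$ asks for the ILQ values, and taking $B=\infty$ allows any amount of suppression.

### 4.2 Theoretical Analysis

Throughout, $n=\ln N$ and $u_+=\max\{u,0\}$. We first describe the hard instances.

Fix $c_0\in[0,1)$ and put $t=n^{-9/4}$. Take $D\ge n^6$ disjoint blocks of $m$ coordinates each, where $Dm\le d$. A *pattern* $z$ chooses a coordinate $i_j$ and a sign $z_j$ in each block $j$. Its instance is
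$$q_z(a)=\frac1D\sum_{j=1}^Dz_ja_{i_j},\qquad \Omega_z=\{a\in\mathcal A:q_z(a)\le c_0+t\}.\tag{1}$$
So the data cover exactly the actions up to a given quality.

Our first theorem turns any feature space that handles a small fraction of these instances into a function of one complex variable.

**Theorem 1 (Reduction).** *Let $N$ be sufficiently large, $\varepsilon\le1$ and $B\in[0,\infty]$. Suppose a space of dimension at most $N$ contains an $(\varepsilon,B)$-limited critic for at least a fraction $1/n$ of the patterns. Then there is a real polynomial $G$ with $|G(x)|\le\sqrt{10nN}$ for all complex $|x|\le\sqrt m$ such that, for $\varepsilon'=\varepsilon+3t$,*
$$-\varepsilon'-B\,\mathbf 1\{x>c_0\}\le G(x)-\min\{x,c_0\}\le\varepsilon'\qquad(-1\le x\le1).\tag{2}$$

The bound on $|G|$ does not depend on $B$. The next theorem goes in the other direction, with the same exponent $1/2$.

**Theorem 2 (Lifting).** *Fix $\nu\in(0,1)$, and let $N\to\infty$ with $d=N^{o(1)}$. Let $\psi=\psi_N$ be analytic on $|\operatorname{Im}u|<\pi$ and real on $\mathbb R$, with*
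$$-\varepsilon\le\psi(u)-u_+\le\varepsilon+B\,\mathbf 1\{u>0\}\qquad(u\in\mathbb R).\tag{3}$$
*Suppose that $|\psi|\le N^{(1-\nu)/2+o(1)}$ on the rectangle*
$$\mathcal R=\{u:\ |\operatorname{Re}u|\le4\ln(2n^2),\ |\operatorname{Im}u|\le\pi-2/n^2\}.$$
*Then $E_2(N,d,B)\le(1+o(1))\,\varepsilon/4+n^{-3}$.*

Solving the one-variable problem gives the main result. It involves Bernstein's constant and the Laplace limit,
$$\mathfrak b=\lim_{k\to\infty}k\,\mathrm{dist}_k(|x|)=0.28016\ldots,\qquad \lambda=\max_{v>0}\frac v{\cosh v}=0.66274\ldots,$$
where $\mathrm{dist}_k$ is the uniform distance on $[-1,1]$ to the polynomials of degree at most $k$.

**Theorem 3 (Pessimism trade-off).** *Let $N\to\infty$ with $n^6\le d=N^{o(1)}$, and let $B=B(N)\in[0,\infty]$.*

1. *If $Bn\to\infty$, then with $L=\min\{\ln(Bn),\,n/2\}$,*
$$E_2(N,d,B)=(1+o(1))\,\frac{\pi^2\lambda^2}{8L(n-L)}.$$
2. *If $Bn\to0$, then $E_2(N,d,B)=(1+o(1))\,\dfrac{\pi\mathfrak b}{4n}$.*
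3. *If $Bn=O(1)$, then $E_2(N,d,B)=\Theta(1/n)$.*

*The lower bounds need only $d\ge n^6$. In parts 1 and 2 they hold, for each feature space, on all but a fraction $1/n$ of the instances (1) with $D=d$, $m=1$ and $c_0=0$.*

For the full Lipschitz class, polynomially many features do not even make the error tend to zero.

**Theorem 4 (Polynomially many features).** *Fix an integer $k\ge1$ and $\nu\in(0,1)$. Let $d\to\infty$ with $\binom{d+k}k\le N\le d^{k+1-\nu}$. Then*
$$E_1(N,d,\infty)\to\max_{v>0}\frac{\tanh^2v}{\cosh^2kv},\qquad E_1(N,d,0)\to\frac12\sup_{|c|\le1}\mathrm{dist}_k(|x-c|).$$

For large $k$, the first limit is asymptotic to $\lambda^2/k^2$, and the second is at least $(\mathfrak b/2-o(1))/k$.

## 5 Comparison of Methods

### 5.1 Depth of Pessimism

The table lists special cases of Theorem 3, with rounded constants.

| Treatment of OOD values | Depth $B$ | Asymptotically optimal error |
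|---|---|---|
| ILQ values | $0$ | $0.220/\ln N$ |
| Bounded suppression | positive constant | $0.542/(\ln N\,\ln\ln N)$ |
| Polynomial suppression | $N^\alpha$, $0<\alpha\le1/2$ | $0.542/(\alpha(1-\alpha)\ln^2N)$ |
| Unlimited suppression | $\infty$ | $2.168/\ln^2N$ |

An $(\varepsilon,B)$-limited critic is also $(\varepsilon+B,0)$-limited. Hence a critic whose OOD suppression is of the same order as its error has worst-case error $\Omega(1/\ln N)$. Reaching the optimal order requires suppression of depth $N^{\Omega(1)}$, although all true values lie in $[-1,1]$.

### 5.2 Without Imagination

The lower bounds do not depend on how OOD targets are produced. On an instance (1), suppose $|f-q|\le\varepsilon$ on $\Omega$ and $f$ attains its maximum in $\Omega$. Then $f\le c+\varepsilon$ everywhere. Since $\min\{q,c\}=c$ outside $\Omega$, the critic is $(\varepsilon,\infty)$-limited. The bounds for $B=\infty$ therefore limit the in-distribution accuracy of every fixed-feature value regularizer that keeps its greedy action supported.

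### 5.3 Without Limitation

If the actor is instead constrained to $\Omega$, the critic $f=q$ has zero error and uses $d$ features. Over $\mathcal W_1$, moving that constraint from the actor into the critic raises the number of features needed for vanishing error from $d$ to $d^{\omega(1)}$.

## 6 Conclusion

In a table, ILQ avoids pessimism at no cost. For fixed-feature critics on high-dimensional linear instances there is a cost, and we have determined it asymptotically. Bounded suppression improves little on the ILQ values, and very deep suppression improves on them quadratically. A guarantee of uniform accuracy with polynomially many parameters, for the whole Lipschitz class, must use features that adapt to the instance.

## A Appendix

### A.1 Detailed Theoretical Analysis

Besides textbook complex analysis, we use the following facts.

- **(F1)** The infimum of $\sup_{u\in\mathbb R}\big||u|-\Phi(u)\big|$ over entire functions $\Phi$ of exponential type at most 1 is $\mathfrak b$ (Bernstein; see [Lubinsky, 2007]).
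- **(F2)** If $\Phi$ is entire of exponential type at most 1 and $|\Phi|\le1$ on $\mathbb R$, then $|\Phi(x+iy)|\le e^{|y|}$. If $\Phi$ is also real on $\mathbb R$, then $|\Phi(x+iy)|\le\cosh y$ (Duffin and Schaeffer; see [Boas, 1954, §6.2]).
- **(F3)** Given $M\ge2$ vectors of norm at most 1 and $\xi\in(0,1)$, some linear map into dimension $O(\xi^{-2}\ln M)$ changes all their inner products by at most $\xi$ [Johnson and Lindenstrauss, 1984].

#### Proof of Proposition 1

At a fixed point $Q$, every OOD value at $s$ is at most $\sup_{\Omega_s}Q(s,\cdot)$. So the supremum over $\mathcal A$ equals the supremum over $\Omega_s$. On the support, $Q$ therefore solves the support-constrained Bellman equation and equals $Q_{\beta^*}$. This gives $y_{\rm img}=Q_{\beta^*}(s,a)$ and $y_{\rm lmt}=V_{\beta^*}(s)$, which is the formula. Substitution shows that the formula is a fixed point. ∎

We have not used the $\gamma$-contraction stated by Liu et al. Since $y_{\rm lmt}$ carries no discount, the operator is in general only non-expansive.

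#### Proof of Theorem 1

Let $\mathcal F$ be the space. Call a pattern *good* if $\mathcal F$ contains an $(\varepsilon,B)$-limited critic $f_z$ for it. Then $|f_z|\le2$ on $\Omega_z$.

Let $\mathsf U$ be uniform on $\{\pm1\}^d$. For $x\in[-1,1]$, let $\mathsf U_{z,x}$ be the product law on $\{\pm1\}^d$ under which $a_{i_j}$ has mean $xz_j$ and all other coordinates have mean zero. Hoeffding's inequality gives
$$\mathsf U_{z,x}(a\notin\Omega_z)\le e^{-Dt^2/2}\le\theta:=e^{-n^{3/2}/2}\qquad(x\le c_0).\tag{4}$$
This includes $\mathsf U=\mathsf U_{z,0}$. Note that $\theta$ is smaller than every fixed power of $1/N$.

**Step 1: remove the actions at which critics can be very large.** We use the exchangeability of leverage scores, familiar from linear regression [Forster and Warmuth, 2002]. Draw $a^1,\dots,a^J$ independently from $\mathsf U$, with $J=N^2$. Call $a\in\{\pm1\}^d$ *regular* if
$$f(a)^2\le\sum_{i=1}^Jf(a^i)^2\qquad\text{for all }f\in\mathcal F.$$

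Add an independent point $a^0$. The vectors $(f(a^i))_{i=0}^J$ form a subspace whose orthogonal projector $\Pi$ has trace at most $N$. If a vector $v$ in it satisfies $v_i^2>\sum_{j\ne i}v_j^2$, then $\Pi_{ii}\ge v_i^2/\|v\|^2>1/2$. This can happen for at most $2N$ indices. By exchangeability, $a^0$ is irregular with probability at most $2/N$.

By Markov's inequality, with probability at least $3/4$ the irregular set has $\mathsf U$-measure at most $8/N$. By (4) and Markov's inequality, with probability at least $1-2J\theta$, at least half of the good patterns have $a^1,\dots,a^J\in\Omega_z$. Fix a sample with both properties, and let $Z$ be this set of patterns. It has density at least $1/(2n)$.

For $z\in Z$, let $h_z$ equal $f_z$ on regular points and zero elsewhere. Then
$$|h_z|\le2\sqrt J=2N,\qquad \mathbb E_{\mathsf U}h_z^2\le4+4N^2\theta\le5.\tag{5}$$
The regular set does not depend on $z$, so the $h_z$ span a space of dimension at most $N$.

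**Step 2: average over patterns.** This is a form of the pattern-matrix computation [Sherstov, 2011]. For $e:\{\pm1\}^d\to\mathbb R$ with Fourier coefficients $\hat e(S)$, define
$$(K_xe)(z)=\sum_{I\subseteq[D]}x^{|I|}\,\hat e(\{i_j:j\in I\})\prod_{j\in I}z_j .$$
For $x\in[-1,1]$, this is the mean of $e$ under $\mathsf U_{z,x}$.

A uniformly random pattern chooses all coordinates of a given set $S$ with probability at most $m^{-|S|}$. Averaging first over the signs gives, for complex $|x|\le\sqrt m$,
$$\mathbb E_z|(K_xe)(z)|^2\le\sum_S(|x|^2/m)^{|S|}\hat e(S)^2\le\mathbb E_{\mathsf U}e^2.$$

Put $G(x)=\mathbb E_{z\in Z}(K_xh_z)(z)$. Expand each $h_z$ in an $L^2(\mathsf U)$-orthonormal basis $(e_l)$ of their span. Cauchy–Schwarz and (5) give
$$|G(x)|^2\le5\,\mathbb E_{z\in Z}\sum_l|(K_xe_l)(z)|^2\le10nN.$$

**Step 3: check (2).** Fix $x\in[-1,1]$. Draw $z$ uniformly from $Z$ and $a$ from $\mathsf U_{z,x}$. If $z$ were uniform over all patterns, $a$ would have law $\mathsf U$. So the law of $a$ is at most $2n\mathsf U$, and $a$ is irregular with probability at most $16n/N$.

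Let $\Delta=h_z(a)-\min\{q_z(a),c_0+t\}$. At irregular points $|\Delta|\le1$. At regular points $\Delta$ obeys Definition 1, and always $|\Delta|\le2N+1$. Hence
$$-\varepsilon-B-16n/N\le\mathbb E\Delta\le\varepsilon+16n/N.$$
For $x\le c_0$, (4) lets us replace $B$ here by $(2N+1)\theta$. Finally, $q_z(a)$ has mean $x$ and variance at most $1/D$, so
$$\big|\mathbb E\min\{q_z(a),c_0+t\}-\min\{x,c_0\}\big|\le D^{-1/2}+t\le2t.$$
Since $16n/N+(2N+1)\theta\le t$ for large $N$, (2) follows. ∎

#### Proof of Theorem 2

Put $\eta=n^{-2}$ and $\varrho=1-2\eta$. For an instance with ceiling $c\in[-1,1]$, define
$$u(x)=4(\operatorname{artanh}\varrho x-\operatorname{artanh}\varrho c),\qquad \omega(x)=\frac{x-c}{u(x)},\qquad F(x)=x-\omega(x)\,\psi(u(x)).$$
The quantity $1/\omega(x)$ is $4\varrho$ times the average of $1/(1-s^2)$ over the segment from $\varrho c$ to $\varrho x$. For real $x\in[-1,1]$ this gives $0<\omega\le1/(4\varrho)$, and
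$$F(x)-\min\{x,c\}=-\omega(x)\big(\psi(u(x))-u(x)_+\big).$$
Since $q\le c$ on $\Omega$, (3) shows that $F\circ q$ is $(\varepsilon/(4\varrho),B)$-limited.

Now take complex $|x|\le1/(1-\eta)$. Then $|\varrho x|\le1-\eta$. The bounds $|\operatorname{artanh}s|\le\operatorname{artanh}|s|$ and $|\operatorname{Im}\operatorname{artanh}s|\le\arctan|s|$ show that $u(x)\in\mathcal R$. Also $\operatorname{Re}\frac1{1-s^2}>\frac12$ in the unit disc, so $\omega$ is analytic and $|\omega|\le1$.

Thus $|F|\le R$ on this disc, where $R=N^{(1-\nu)/2+o(1)}$ does not depend on $c$. By Cauchy's estimate the Taylor coefficients of $F$ satisfy $|\alpha_j|\le R(1-\eta)^j$. Their absolute sum is at most $Rn^2$, and the terms beyond $J=\lceil n^4\rceil$ contribute at most $n^{-3}/2$ on $[-1,1]$.

It remains to approximate the powers $q^j$. We use the standard passage from norm to dimension [Ben-David et al., 2002]. Write $q(a)=\langle\sqrt d\,w,\,a/\sqrt d\rangle$, with both vectors in the Euclidean unit ball. Put $\xi=n^{-5}/(6R)$, and take a $(\xi/J)$-net of that ball with at most $(3J/\xi)^d$ points. Rounding both vectors to the net changes $q^j$ by at most $2\xi$ for $j\le J$.

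For each $j\le J$, apply (F3) to the $j$-th tensor powers of the net points. The features of $a$ are the coordinates of the images of the tensor powers of the rounded $a/\sqrt d$. They do not depend on the instance, and their span contains a function within $3\xi$ of each $q^j$. It therefore contains a function within $3\xi Rn^2+n^{-3}/2=n^{-3}$ of $F\circ q$. The number of features is
$$O\big(Jd\,\xi^{-2}\ln(3J/\xi)\big)=N^{1-\nu+o(1)}\le N.\qquad∎$$

#### Proof of Theorem 3: lower bounds

Apply Theorem 1 with $D=d$, $m=1$ and $c_0=0$. The weights $z/d$ belong to $\mathcal W_2$. Since $t=o(n^{-2})$, it suffices to prove the lower bounds for $\varepsilon'$ in (2). Note that (2) remains true when $\varepsilon'$ is increased.

The map $u\mapsto\tanh(u/4)$ takes the strip $|\operatorname{Im}u|<\pi$ onto the unit disc. Put
$$g(u)=\tanh(u/4)-G(\tanh(u/4)),\qquad R=1+\sqrt{10nN}.$$
Then $g$ is analytic, $|g|\le R$ in the strip, and
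$$-\varepsilon'\le g(u)-\tanh(u_+/4)\le\varepsilon'+B\,\mathbf 1\{u>0\}\qquad(u\in\mathbb R).\tag{6}$$

**Part 1.** Suppose, for a contradiction, that (6) holds along a sequence of $N$ with
$$\varepsilon'=\vartheta\,\frac{\pi^2\lambda^2}{8L(n-L)}$$
for a fixed $\vartheta\in(0,1)$. Define
$$\Lambda=\ln(R/\varepsilon'),\qquad L'=\min\{\Lambda,\ \ln(Bn)+2\ln L\},\qquad y=1-L'/\Lambda\in[0,1).$$
We have $n/2\le\Lambda\le n/2+O(\ln n)$, and hence $L'=(1+o(1))L$.

On the strip slit along $(-\infty,0]$, consider
$$\tilde g(u)=\frac{g(u)}{\varepsilon'\,\big(1+\sqrt{nu/L}\big)^2},$$
with the principal square root. The last factor in the denominator has modulus at least 1. So $|\tilde g|\le e^\Lambda$ everywhere, and the boundary values on $(-\infty,0]$ have modulus at most 1.

If $y>0$, then $B$ is finite. For $u>0$, (6) and $L\le Bn$ give
$$|\tilde g(u)|\le\frac{L/(4n)+\varepsilon'+B}{\varepsilon'}=O(BnL),$$
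which is at most $BnL^2=e^{L'}$ for large $N$.

Remove also the ray $[u_*,\infty)$, where $u_*=-\ln y^2$. If $y=0$, remove nothing and read $1/y$ as $\infty$. The map
$$\sigma(u)=\sqrt{\frac{e^u-1}{1-y^2e^u}}$$
takes the remaining domain conformally onto $\operatorname{Re}\sigma>0$. The boundary pieces correspond as follows.

| Boundary piece | Image on the imaginary axis | Bound on $\ln\lvert\tilde g\rvert$ |
|---|---|---|
| Left slit | $\lvert\sigma\rvert<1$ | $0$ |
| Edges of the strip | $1<\lvert\sigma\rvert<1/y$ | $\Lambda$ |
| Right slit | $\lvert\sigma\rvert>1/y$ | $L'=(1-y)\Lambda$ |

The harmonic measure at $\sigma$ of $\{iv:|v|>s\}$ is $\frac2\pi\operatorname{Re}\arctan(\sigma/s)$. The function $\ln|\tilde g|$ is subharmonic and bounded above, so the extended maximum principle gives
$$\ln|\tilde g(u)|\le\frac{2\Lambda}\pi\operatorname{Re}\big[\arctan\sigma-y\arctan(y\sigma)\big].\tag{7}$$
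Since $1-y^{2j+2}\le(j+1)(1-y^2)$, the Taylor series shows that the bracket equals $(1-y^2)\,\sigma\,(1+O(|\sigma|^2))$ for $|\sigma|\le1/2$, uniformly in $y$.

Now rescale. Put
$$K=\frac{2\Lambda}\pi\sqrt{1-y^2}=\frac2\pi\sqrt{L'(2\Lambda-L')},\qquad h(\zeta)=\frac{g(\zeta^2/K^2)}{\varepsilon'}.$$
Let $\zeta$ be bounded with $\operatorname{Re}\zeta>0$, and let $u=\zeta^2/K^2$. Because $\Lambda(1-y^2)\ge L'$, both $u/(1-y^2)$ and $nu/L$ are $O(L^{-2})$. As $u_*\ge1-y^2$, the point $u$ lies in the domain. Moreover
$$\sigma=(1+o(1))\frac{\zeta}{K\sqrt{1-y^2}},\qquad h(\zeta)=(1+o(1))\,\tilde g(u).$$
By (7), evenness and continuity, $|h(\zeta)|\le\exp(|\operatorname{Re}\zeta|+o(1))$ uniformly on bounded sets.

By Montel's theorem a subsequence converges to an entire function $h_\infty$ with $|h_\infty(\zeta)|\le e^{|\operatorname{Re}\zeta|}$. It is real on the imaginary axis. Applying (F2) to $h_\infty(i\zeta)$ gives $h_\infty(v)\le\cosh v$ for real $v$.

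On the other hand, $4K^2\varepsilon'\to2\vartheta\lambda^2$. The left inequality in (6) therefore gives $h_\infty(v)\ge v^2/(2\vartheta\lambda^2)-1$. Since $1+\cosh v=2\cosh^2(v/2)$, we obtain
$$\frac{(v/2)^2}{\cosh^2(v/2)}\le\vartheta\lambda^2\qquad\text{for all }v>0.$$
This contradicts the definition of $\lambda$.

**Part 2.** Put $\varepsilon''=\varepsilon'+B$ and $\tau=\pi^{-1}\ln(nR)=(1+o(1))\,n/(2\pi)$. It suffices to consider a subsequence on which $\tau\varepsilon''$ has a finite limit $\alpha$.

Let $h(\zeta)=4\tau g(\zeta/\tau)$. The function $h(\zeta)/(\zeta+i)$ is $O(1)$ on the real line by (6), and it is $O(e^{\pi\tau})$ on $0\le\operatorname{Im}\zeta<\pi\tau$. The three-lines theorem and reflection give
$$|h(\zeta)|=O\big((1+|\zeta|)\,e^{|\operatorname{Im}\zeta|}\big)\qquad(|\operatorname{Im}\zeta|<\pi\tau).$$
A subsequence converges to an entire function $h_\infty$ of exponential type at most 1. By (6), $|h_\infty(v)-v_+|\le4\alpha$ on $\mathbb R$. Then $2h_\infty(v)-v$ is within $8\alpha$ of $|v|$, so (F1) gives $8\alpha\ge\mathfrak b$. Since $B=o(1/n)$, it follows that $\varepsilon'\ge(1-o(1))\,\pi\mathfrak b/(4n)$. ∎

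#### Proof of Theorem 3: upper bounds

Fix $\nu\in(0,1)$. In each part we construct $\psi$ for Theorem 2 and then let $\nu\downarrow0$.

**Part 1.** Put
$$p=\frac{(1-\nu)n}{4\pi},\qquad \mu=\frac{(1-\nu)L}{2\pi}.$$
Then $\mu\le p$ and $\mu\to\infty$. The main ingredient is
$$Y(u)=e^{ipu}\;{}_2F_1\!\big(\alpha_1,\alpha_2;\tfrac12;1-e^u\big),\qquad \alpha_1=\tfrac14+i(2p-\mu),\quad\alpha_2=\tfrac14+i\mu.$$
It is analytic on $|\operatorname{Im}u|<\pi$, where $1-e^u$ avoids $[1,\infty)$, and $Y(0)=1$.

In the variable $u$, the hypergeometric equation for $F=e^{-ipu}Y$ reads
$$\partial(\partial+2ip)F=e^u(\partial+\alpha_1)(\partial+\alpha_2)F.$$
Equivalently,
$$AY''+\tfrac12A'Y'=VY,\qquad A=e^u-1,\qquad V=p^2-\big((p-\mu)^2+\tfrac1{16}\big)e^u.\tag{8}$$
The exponents of (8) at $u=0$ are $0$ and $1/2$, so there is only one analytic solution with $Y(0)=1$. The coefficients are real, and hence $Y$ is real on $\mathbb R$. We need three estimates.

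*(a) $|Y|\le1$ on $(-\infty,0]$.* We use Sonin's argument [Szegő, 1975, §7.31]. For $u<0$ we have $A<0$, $V'<0$ and $V\ge V(0)=\mu(2p-\mu)-\frac1{16}>0$. By (8), the function $W=Y^2-A(Y')^2/V$ satisfies
$$W'=A(Y')^2V'/V^2\ge0.$$
Thus $Y^2\le W\le W(0)=1$.

*(b) Growth just beyond zero.* Let $u_1=\mu^{2/3}/p$, which tends to zero. On $[0,u_1]$,
$$V\ge V(u_1)=V(0)-O(p\mu^{2/3})=(1-o(1))\,\mu(2p-\mu).$$
In the variable $s=\int_0^uA^{-1/2}$, equation (8) becomes $Y_{ss}=VY$, with $Y=1$ and $Y_s=0$ at $s=0$. Comparison gives $Y\ge\cosh(s\sqrt{V(u_1)})$. Also $s\ge2e^{-u_1/2}\sqrt u$. Therefore
$$Y(u)\ge\cosh(2\kappa\sqrt u)\quad(0\le u\le u_1),\qquad \kappa^2:=e^{-u_1}V(u_1)=(1-o(1))\,\mu(2p-\mu).$$

*(c) Global size.* Euler's integral [DLMF, 15.6.1] gives
$$Y(u)=\frac{\sqrt\pi\,e^{ipu}}{|\Gamma(\frac14+i\mu)|^2}\int_0^1s^{-3/4+i\mu}(1-s)^{-3/4-i\mu}(1-s+se^u)^{-\alpha_1}\,ds.$$
By Stirling's formula, $|\Gamma(\frac14+i\mu)|^{-2}=O(\sqrt\mu\,e^{\pi\mu})$. For $0\le\operatorname{Im}u<\pi$, the argument of $1-s+se^u$ lies in $[0,\operatorname{Im}u]$. Hence
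$$|Y(u)|\le O(\sqrt\mu)\;e^{\pi\mu+(p-\mu)\operatorname{Im}u}\;\max_{0\le s\le1}|1-s+se^u|^{-1/4}.$$
Projecting onto the direction $e^{i\operatorname{Im}u/2}$ shows that $|1-s+se^u|\ge\min\{1,|e^u|\}\cos(\operatorname{Im}u/2)$. Together with reflection, this gives
$$|Y|=O(\sqrt\mu\,e^{\pi\mu})\ \text{ on }[0,\infty),\qquad |Y|\le n^{O(1)}e^{\pi p}\ \text{ on }\mathcal R.$$

We also need the smooth step
$$S(u)=\frac3{2\pi}\int_{-\infty}^{p(u-u_1/2)/2}\Big(\frac{\sin v}v\Big)^4dv.$$
It is entire and increases from 0 to 1 on $\mathbb R$. Since $|\sin v/v|\le e^{|\operatorname{Im}v|}$, it is $O(p\,e^{2\pi p})$ in the strip. Its tails are cubic, so
$$\sup_{u\le0}|u|S(u)+\sup_{u\ge u_1}u(1-S(u))=O(p^{-3}u_1^{-2})=o\big(1/(p\mu)\big).\tag{9}$$

Set $\varepsilon_0=\lambda^2/(8\kappa^2)$, which is of order $1/(p\mu)$, and define
$$\psi(u)=\varepsilon_0\big(2Y(u)^2-1\big)+uS(u).$$
We check (3) with $\varepsilon=(1+o(1))\varepsilon_0$.

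- For $u\le0$, (a) and (9) give $|\psi|\le(1+o(1))\varepsilon_0$.
- For $0\le u\le u_1$, put $v=2\kappa\sqrt u$. By the definition of $\lambda$ and (b), $u=v^2/(4\kappa^2)\le2\varepsilon_0\cosh^2v\le2\varepsilon_0Y^2$. So $\psi\ge u-\varepsilon_0$.
- For $u\ge u_1$, (9) gives $\psi\ge u-(1+o(1))\varepsilon_0$.
- For all $u\ge0$, (c) gives $\psi-u\le2\varepsilon_0Y^2=O(e^{(1-\nu)L}/n)$. This is at most $B$ for large $N$, because $e^L\le Bn$ and $L\to\infty$.

On $\mathcal R$ we have $|\psi|\le n^{O(1)}e^{2\pi p}=N^{(1-\nu)/2+o(1)}$. Since $\mu(2p-\mu)=(1-\nu)^2L(n-L)/(4\pi^2)$, Theorem 2 yields
$$E_2(N,d,B)\le\frac{1+o(1)}{(1-\nu)^2}\cdot\frac{\pi^2\lambda^2}{8L(n-L)}.$$

**Part 2.** By (F1), choose $\Phi$ of exponential type at most 1 within $\mathfrak b+\nu$ of $|u|$ on $\mathbb R$. Averaging it with $\overline{\Phi(\bar u)}$ makes it real on $\mathbb R$. Applying (F2) to a multiple of $(\Phi(u)-\Phi(0))/u$ gives $|\Phi(u)|=O((1+|u|)e^{|\operatorname{Im}u|})$.

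Take $\tau=(1-\nu)n/(2\pi)$ and $\psi(u)=\frac12\big(u+\Phi(\tau u)/\tau\big)$. Then (3) holds with $B=0$ and $\varepsilon=(\mathfrak b+\nu)/(2\tau)$, and $|\psi|\le N^{(1-\nu)/2+o(1)}$ on $\mathcal R$. Theorem 2 yields
$$E_2(N,d,B)\le E_2(N,d,0)\le(1+o(1))\,\frac{\pi(\mathfrak b+\nu)}{4(1-\nu)n}.\qquad∎$$

#### Proof of Theorem 3, part 3

The upper bound follows from the case $B=0$. For the lower bound, suppose that $nE_2(N,d,B)\le\xi$ along a subsequence, where $1/n\le\xi\to0$. Put $B'=\exp(\xi^{-1/2})/n$, which eventually exceeds $B$. Part 1 gives
$$nE_2(N,d,B)\ge nE_2(N,d,B')=\Omega(\sqrt\xi),$$
a contradiction. ∎

#### Proof of Theorem 4

Write $e_k=\max_{v>0}\tanh^2v/\cosh^2kv$, and let $T_k$ be the Chebyshev polynomial.

**Upper bounds.** Use the $\binom{d+k}k$ monomials of degree at most $k$. Their span contains $G\circ q$ for every univariate polynomial $G$ of degree at most $k$. For $B=0$, use $\min\{x,c\}=\frac12(x+c-|x-c|)$.

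For $B=\infty$ and $c=-1$, take $G=-1$. For $c>-1$, take
$$G(x)=x-e_k\,T_k\Big(1+\frac{2(x-c)}{1+c}\Big).$$
Then $|G(x)-x|\le e_k$ on $[-1,c]$. For $c<x\le1$, write $(x-c)/(1+c)=\sinh^2v$, so that the argument of $T_k$ is $\cosh2v$. We have
$$x-c=(1+x)\tanh^2v\le2e_k\cosh^2kv=e_k\big(1+T_k(\cosh2v)\big).$$
Thus $G(x)\le c+e_k$, as required.

**Lower bounds.** Fix $c_0\in[0,1)$. Apply Theorem 1 with $D=\lceil n^6\rceil$ and $m=\lfloor d/D\rfloor=d^{1-o(1)}$. All instances (1) have weights in $\mathcal W_1$. By Cauchy's estimate, the coefficients of $G$ of degree above $k$ have absolute sum
$$O\Big(\sqrt{nN/m^{k+1}}\Big)\le d^{-\nu/2+o(1)}.$$
After truncation, $G$ has degree at most $k$ and satisfies (2) with $\varepsilon'=\varepsilon+o(1)$.

For $B=0$ this gives $\varepsilon'\ge\frac12\mathrm{dist}_k(|x-c_0|)$. The distance is unchanged when $c_0$ is replaced by $-c_0$, and it vanishes at $c_0=\pm1$. Taking the supremum over $c_0$ proves the claim.

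For $B=\infty$, define $v$ by $\cosh^2v=2/(1+c_0)$. The polynomial $x-G(x)$ is bounded by $\varepsilon'$ on $[-1,c_0]$. The extremal growth property of $T_k$ and (2) give
$$1-c_0-\varepsilon'\le1-G(1)\le\varepsilon'\,T_k(\cosh2v).$$
Since $1-c_0=2\tanh^2v$, this says $\varepsilon'\ge\tanh^2v/\cosh^2kv$.

As $c_0$ ranges over $[0,1)$, $\sinh v$ ranges over $(0,1]$. This range contains a maximizer, because the logarithmic derivative of $\tanh v/\cosh kv$ is
$$\frac1{\sinh v\cosh v}-k\tanh kv\ \le\ \frac{1-\sinh^2v}{\sinh v\cosh v}.$$
Choosing $c_0$ accordingly gives $\varepsilon\ge e_k-o(1)$. ∎

### A.2 Limitations of Theoretical Results

The features must be chosen independently of the instance. Random features and networks linearized at an instance-independent initialization are covered, since each realization of the features fails on most hard instances. Learned features are not. One trained ReLU unit represents $\min\{q,c\}=c-(c-q)_+$ exactly. Likewise, the $d+1$ support-dependent features $a_i\mathbf 1_\Omega$ and $\mathbf 1_{\mathcal A\setminus\Omega}$ give a $(0,2)$-limited critic. The results therefore contradict neither the tabular error bounds nor the neural-network experiments of Liu et al.

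The error is measured in the uniform norm, as in their action-value gap, and the ceiling is the exact maximum in their operator rather than its sampled estimate. The upper bounds establish the existence of critics and do not analyze training. All results are asymptotic in high dimension, and we make no numerical claim about the action dimensions of standard benchmarks. When $B\ln N$ tends to a positive finite limit, we have determined the order of the error but not its constant.
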